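# Structured Probability Tables in Influence Diagrams of Small Width: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which structure in conditional probability tables can be exploited in the exact evaluation of regular, no-forgetting influence diagrams (IDs). Large tables are described by trees of small tables from a fixed library with bounded frames and fan-in. The *width* of an ID bounds its unmoralized treewidth, its frame sizes, the number of parents in each explicit table, and the number of relevant parents of each decision. For every library, evaluation falls into one of three cases: fixed-parameter tractable in the width; polynomial for each width but #W[1]-hard; or #P-hard at a fixed width, on graphs of treewidth two. One algorithm attains both upper bounds. For finite libraries, it is decidable which case holds.

## 1 Introduction

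Zhang (1998), improving on Cooper (1988) and Shachter and Peot (1992), reduced the evaluation of an influence diagram (ID) to small inference problems in a Bayesian network (BN). A main motivation was to let IDs benefit from algorithms that exploit structure inside conditional probability tables (CPTs). This leaves a basic question open: which structure can be exploited, by any algorithm?

The question matters when nodes have many parents. Their CPTs must then be described compactly, typically by a tree of small tables (Olesen *et al* 1989). Causal independence, decision trees, mixtures and fault trees all have this form. Even if the ID has small treewidth, moralizing it or expanding the trees can make the treewidth arbitrarily large. Some descriptions are known to avoid this cost (Zhang and Poole 1996, Rosenkrantz *et al* 2014).

We settle the question for tree descriptions over every library with bounded frames and fan-in. Complexity is measured in terms of the width defined in Section 2, and it is governed by one quantity. Split the inputs of a tree into two groups and view its CPT as a matrix. We prove that the largest rank of such a matrix, as a function of tree size, is bounded, or lies between linear and polynomial, or is exponential. The three cases correspond to fixed-parameter tractability, to polynomial time with #W[1]-hardness, and to #P-hardness. Causal independence belongs to the first case, decision trees to the second, and nested noisy-OR gates to the third.

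Section 2 gives the definitions and reviews Zhang's reduction. Section 3 proves the rank theorem, and Section 4 derives the algorithm and the hardness results. Section 5 gives examples, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Influence diagrams

An ID is an acyclic graph of random, decision and value nodes. A node $x$ has parents $\pi_x$ and, unless it is a value node, a finite frame $\Omega_x$. A value node $v$ has a utility table $f_v(\pi_v)$ and no children. We assume that one directed path contains all decisions (*regularity*), and that each decision and its parents are parents of all later decisions (*no-forgetting*). To *evaluate* an ID is to compute an optimal policy and its expected total utility. Input numbers are rational, and $N$ denotes the input length.

### 2.1 Reduction to inference

We use a form of Zhang's decomposition that leaves all CPTs unchanged. Obtain $\mathcal N^\circ$ from an ID $\mathcal N$ by deleting the arcs into decisions and giving the decisions uniform distributions.

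Let $d$ be the last decision and $\mathcal V_d$ the set of value nodes that descend from it. The *relevant parents* of $d$ form the smallest set $S\subseteq\pi_d$ such that $S\cup\{d\}$ d-separates $\pi_d\setminus S$ from $\mathcal V_d$ in $\mathcal N^\circ$. This set is unique and can be found in polynomial time (Shachter 1998).

> Procedure reduce($\mathcal N,d$):
>
> 1. Compute $e(S,d)=\sum_{v\in\mathcal V_d}E_{\mathcal N^\circ}[f_v\mid S,d]$, using 0 for conditions of probability zero.
> 2. Record the rule $\arg\max_d e(S,d)$.
> 3. Delete $d$ and its descendants. Add a value node with parents $S$ and table $\max_d e(S,d)$.

Repeating the procedure defines the relevant parents of the earlier decisions.

**Proposition 1** *Suppose that frames, parent sets of value nodes and sets of relevant parents have size at most $w$. Then $\mathcal N$ can be evaluated in time $w^{O(w)}N^{O(1)}$, given an oracle for probabilities of evidence in $\mathcal N^\circ$.*

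*Proof.* By no-forgetting, every decision rule involves only variables in $\pi_d\cup\{d\}$. Under any policy, the conditional distribution of the other variables given these is therefore the same as in $\mathcal N^\circ$. The rule for $d$ does not affect value nodes outside $\mathcal V_d$. Hence the recorded rule is optimal whatever the earlier rules are, and the new value node accounts for its contribution.

Every conditional expectation is obtained from marginals on at most $2w+1$ nodes. So are the expectations left when no decision remains. Deleting descendants does not change these marginals.

Finally, by induction and the tower property, every nonzero entry of $e$ is a conditional expectation of a sum of original utilities. In this expectation, later decisions follow their rules and the others are uniform. The entry therefore has length $N^{O(1)}$. ∎

### 2.2 Libraries, width and rank

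A *library* $\Gamma$ has finitely many *sorts*, each with a finite frame. Some sorts are designated for input and some for output. The library also has a set of *gates*. A gate is a rational CPT with a result sort and at most $k$ argument sorts, where $k\ge2$ is fixed. Gates without arguments are allowed. The set of gates may be infinite, so parametric families are included.

A *formula* is a rooted tree of gates and *ports* with matching sorts, where a port is a leaf of an input sort. The formula is *complete* if its root has an output sort. An assignment $x$ to the ports of a formula $t$ determines a distribution $t(x)$ at the root.

In an *ID over $\Gamma$*, a random node is either *explicit*, with an arbitrary CPT written in full, or *structured*. The CPT of a structured node is a complete formula whose ports are wired to its parents. One parent may feed several ports.

The ID has *width at most $w$*, where $w\ge2$, if the following hold.

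1. Its graph has treewidth at most $w$ once arcs into decisions are deleted and directions are dropped. Parents are not joined, and formulas are not expanded.
2. Frames have at most $w$ values, and explicit nodes and value nodes have at most $w$ parents.
3. Each decision has at most $w$ relevant parents.

There is no bound on the number of decisions, the number of structured nodes, or the number of parents of a structured node. A structured utility is represented by a structured node followed by a value node.

Partition the ports of a formula into sets $Y$ and $Z$. A scalar function of the ports then becomes a matrix, with rows $\Omega_Y$ and columns $\Omega_Z$. Define $\rho(n)$ to be the largest rank of a matrix
$$t(y,z)[o],$$
over complete formulas $t$ with at most $n$ nodes, all partitions, and all output values $o$.

## 3 Rank theorem

Constants in this section depend only on $\Gamma$.

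### 3.1 Contexts

A *context* is a formula with one distinguished leaf, its *hole*, which may have any sort. The hole alone is a context.

For each sort $s$, take the rational span of all values $t(x)$ of that sort. Let $V_s$ be its quotient by the vectors that every complete context sends to zero at every assignment. Gates induce multilinear maps on these spaces. Put
$$V=\bigoplus_sV_s,\qquad D=\dim V.$$
We assume $D\ge1$, since otherwise there is no complete formula.

A context $C$ and an assignment $x$ give a linear map $C(x)$ on $V$, extended by zero outside the sort of the hole. A product of such maps is zero or is again the value of a context. By construction, we can fix two bases:

- a basis of $V$ consisting of vectors $\beta=t(x)$;
- a basis of $V^*$ consisting of functionals $\alpha$, each an output coordinate of a complete context at an assignment.

To *put a vector* $p\in\mathbb Q^{\Omega_Y}$ on a set $Y$ of ports is to sum over their assignments with weights $p$. A partition of the ports of $C$ thus gives a bilinear map $C(p,q)$ with values in $\mathrm{End}(V)$.

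### 3.2 Links

Consider a context $C$, a partition $(Y,Z)$ of its ports, vectors $p_0,p_1$ on $Y$, and vectors $q_0,q_1$ on $Z$. Write $E=C(p_0,q_0)$. These data form

- a *strong link* if $E$ is not nilpotent and $C(p_a,q_b)=[a=b]\,E$ for $a,b\in\{0,1\}$;
- a *weak link* if $C(p_1,q_0)=0$ and $E^iC(p_1,q_1)E^j\ne0$ for all $i,j\ge0$.

Here $[\cdot]$ is the indicator of a condition.

**Lemma 1** *Fix a link. Given $m$, one can construct in time $m^{O(1)}$ a complete formula of size $O(m)$, an output value $o$, and disjoint blocks of ports $Y_i,Z_i$, $1\le i\le m$, with the following property. The other ports form blocks carrying fixed vectors, and all blocks have bounded size. For $a,b\in\{0,1\}^m$, let $F(a,b)$ be coordinate $o$ when $p_{a_i}$ is put on $Y_i$ and $q_{b_i}$ on $Z_i$. Then*

1. *for a strong link, $F(a,b)=\gamma\,[a=b]$;*
2. *for a weak link, $F(e_i,e_j)=\gamma_i\,[i=j]$, where $e_i$ is the $i$th unit vector.*

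*The numbers $\gamma,\gamma_i$ are nonzero and are computed by the construction.*

*Proof.* Since $E^2\ne0$, copies of $C$ can be stacked. For a strong link, stack $m$ copies. The result is $[a=b]E^m$. Close the stack with basis elements $\alpha,\beta$ such that $\alpha E^m\beta\ne0$.

For a weak link, stack $M=D^2m$ copies. At $(e_i,e_j)$ with $i\ne j$, copy $i$ contributes $C(p_1,q_0)=0$. At $(e_i,e_i)$, the result is $E^{i-1}C(p_1,q_1)E^{M-i}\neq0$. One of the $D^2$ pairs $\alpha,\beta$ gives a nonzero number for at least $m$ indices $i$. Keep $m$ such copies, and fix $p_0,q_0$ on the others. ∎

A strong link therefore implies $\rho(n)=2^{\Omega(n)}$, and a weak link implies $\rho(n)=\Omega(n)$.

### 3.3 Exponential versus polynomial rank

The first boundary is determined by the traces $\operatorname{tr}C(x)$, viewed as scalar functions of the ports.

**Lemma 2** *If some trace has rank greater than $2D^4$ for some partition, then $\Gamma$ has a strong link.*

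*Proof.* We choose $D^2+1$ pairs $(u_i,v_i)$ such that $C(u_i,v_j)=0$ for $i\ne j$ and each $A_i=C(u_i,v_i)$ has nonzero trace. Suppose $l\le D^2$ pairs have been chosen. The vanishing conditions confine each vector of the next pair to a subspace of codimension at most $lD^2$. Restricting to these subspaces lowers the rank of the trace by at most $2lD^2\le 2D^4$. So the next pair exists.

The $A_i$ are linearly dependent, say $A_1=\sum_{i>1}c_iA_i$. Take
$$p_0=u_1,\quad q_0=v_1,\quad p_1=\sum_{i>1}c_iu_i,\quad q_1=\sum_{i>1}v_i .$$
Then $C(p_a,q_b)=[a=b]A_1$. The map $A_1$ is not nilpotent, because its trace is nonzero. ∎

**Lemma 3** *If the ranks of all traces are bounded, then $\rho(n)=n^{O(1)}$.*

*Proof.* Fix a formula with $n$ nodes and a partition. Call a scalar function *simple* if it has the form $f(y)g(z)$. The *cost* of a vector-valued function is the least number of terms in an expression for it as a sum of simple functions times constant vectors. Cost is subadditive, and it is submultiplicative under multilinear maps. Traces have cost $O(1)$. We must show that the value of the formula has polynomial cost.

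*Two projections.* Let $\mathcal A$ be the span of all maps $C(x)$. It is an algebra containing the identity. Put
$$J=\{A\in\mathcal A:\operatorname{tr}(AB)=0\text{ for all }B\in\mathcal A\}.$$
This is an ideal. All positive powers of its elements have trace zero, so its elements are nilpotent. An algebra of nilpotent $D\times D$ matrices is strictly triangularizable, so $J^D=0$.

Let $\Pi$ be a linear projection of $\mathcal A$ with kernel $J$. Coordinates on $\mathcal A/J$ can be chosen among the functionals $A\mapsto\operatorname{tr}(AC'(x'))$. Hence $\Pi C$ has cost $O(1)$ for every context $C$.

Next, let $I_s$ consist of the vectors $\xi\in V_s$ such that $\operatorname{tr}K(\cdot,\xi)=0$ for every context $K$ with two holes, at every assignment. Put $I=\bigoplus_s I_s$. Composing $K$ with other contexts shows two facts:

- a gate with an argument in $I$ has its value in $I$;
- fixing all but one argument of a gate, with some fixed argument in $I$, gives a map in $J$.

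Let $\sigma$ be a sort-preserving projection of $V$ with kernel $I$. Coordinates on $V/I$ can be chosen among the functionals that define $I$. Hence $\sigma t$ has cost $O(1)$ for every formula $t$.

*Expanding the tree.* For a node $\nu$, let $t_\nu$ be the value of its subformula and let $a_\nu=\sigma t_\nu$. If $\nu$ has gate $g$ and children $c_1,\dots,c_l$, put
$$\epsilon_\nu=g(a_{c_1},\dots,a_{c_l})-a_\nu .$$
For a port, put $\epsilon_\nu=t_\nu-a_\nu$. Each $\epsilon_\nu$ has values in $I$ and cost $O(1)$.

Substitute $t_c=a_c+(t_c-a_c)$ at every child and expand recursively. This gives
$$t_{\rm root}=a_{\rm root}+\sum_T t^T ,$$
where $T$ ranges over the nonempty antichains of nodes. In $t^T$, proper ancestors of $T$ keep their gates, each $\nu\in T$ is replaced by $\epsilon_\nu$, and every other child $c$ of a kept gate is replaced by $a_c$.

Consider the subtree formed by $T$ and its ancestors. If $|T|>k^D$, some path in it passes through at least $D$ branching nodes. Each of these contributes a map in $J$ to the product along the path, so $t^T=0$. Only polynomially many terms remain. Each consists of $O(1)$ unbranched paths joined by gates. It therefore suffices to bound the cost of one such path.

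*Expanding a path.* Write the path as $G_1\cdots G_m$, where $G_j$ is a gate with side arguments of the form $a_c$. Each $G_j$ has cost $O(1)$. Put
$$P_{ij}=\Pi(G_i\cdots G_j),\qquad P_{i,i-1}=\mathrm{id}.$$
Replacing the side arguments $a_c$ by $t_c$ changes the product only modulo $J$. So $P_{ij}$ is the projection of a context and has cost $O(1)$.

The function $\Delta_{ij}=P_{i,j-1}G_j-P_{ij}$ has values in $J$ and cost $O(1)$. Telescoping gives
$$G_i\cdots G_m=P_{im}+\sum_{j=i}^m\Delta_{ij}\,G_{j+1}\cdots G_m .$$
Apply this identity repeatedly. Products containing $D$ factors $\Delta$ vanish. At most $(m+1)^D$ terms remain, each of cost $O(1)$. ∎

### 3.4 Linear versus bounded rank

We next show that one formula of sufficiently large rank already contains a weak link.

Fix a complete formula, a partition and an output coordinate $\alpha$. If $\mu$ equals or descends from $\nu$, the *window* $C_{\nu\mu}$ is the context rooted at $\nu$ with its hole at $\mu$. Call the window *heavy* if the ports outside it can be fixed so that the output has rank greater than $D^2$.

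**Lemma 4** *Suppose no downward path carries more than $h$ heavy windows whose segments of the path are edge-disjoint. Then the output has rank at most $\phi(h)$, where*
$$\phi(-1)=1,\qquad \phi(h)=D^4\bigl(D\,\phi(h-1)\bigr)^k .$$

*Proof.* Let $U_\nu$ be the span of the values of $t_\nu$, and let $O_\nu$ be the span of the functionals $\alpha C_{{\rm root},\nu}(x)$. Let $h(\nu)$ be the largest number of such disjoint heavy windows on a path starting at $\nu$. We prove, by induction on $h(\nu)$, that $\lambda(t_\nu)$ has rank at most $\phi(h(\nu))$ for every $\lambda\in O_\nu$.

At each node $\mu$, choose values $\xi_i$ of $t_\mu$ that form a basis of $U_\mu$ modulo the vectors annihilated by $O_\mu$. There are at most $D$ of them. Choose dual functionals $\lambda_i\in O_\mu$. Then
$$\eta(\xi)=\sum_i\eta(\xi_i)\lambda_i(\xi)\qquad(\eta\in O_\mu,\ \xi\in U_\mu).\tag{1}$$

Given $\nu$, descend to a node $\mu$, possibly $\nu$ itself, with $h(\mu)=h(\nu)$ and with $h$ smaller at every child. The window $C_{\nu\mu}$ is not heavy, since otherwise $h(\nu)>h(\mu)$. By (1),
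$$\lambda(t_\nu)=\sum_i(\lambda C_{\nu\mu}\xi_i)\,\lambda_i(t_\mu).$$
The functional $\lambda$ is a combination of at most $D$ of the generators of $O_\nu$. Each first factor therefore has rank at most $D^3$.

If $\mu$ is a leaf, each second factor has rank at most one. Otherwise, $\lambda_i$ composed with the gate at $\mu$ is a multilinear form on the spaces $U_c$ of the children. As a function of argument $c$, it belongs to $O_c$. Applying (1) at each child expresses $\lambda_i(t_\mu)$ as a combination of at most $D^k$ products of functions covered by the induction. Its rank is at most $(D\phi(h(\nu)-1))^k$, and the bound follows. ∎

**Lemma 5** *There is a number $K$, computable from $D$, such that $K$ disjoint heavy windows on one path yield a weak link.*

*Proof.* Extend the path from the root to a leaf, and enlarge the windows until they cover it. They remain heavy. Call them $C_1,\dots,C_K$.

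Put a rational vector on each port. Let $A_i$ be the resulting value of $C_i$, and let $\xi$ be the value of the leaf. Choose the vectors so that $A_1\cdots A_K\ne0$ and, for every $i$,
$$\operatorname{rank}\bigl(\alpha A_1\cdots A_{i-1}\,C_i(y,z)\,A_{i+1}\cdots A_K\,\xi\bigr)>D^2.\tag{2}$$
This is possible because each requirement holds outside the zero set of a nonzero polynomial.

Color each pair $0\le a<b\le K$ by the rank of $A_{a+1}\cdots A_b$. For $K$ large enough, Ramsey's theorem gives $3\cdot2^D+4$ consecutive groups of windows whose products $B_1,B_2,\dots$ have the following property: every $B_i\cdots B_j$ has the same rank $r\ge1$.

The exterior power $\wedge^rB_j$ has rank one. Write it as $x_jy_j$, a column times a row. Then $y_jx_{j+1}\ne0$.

We claim that $y_jx_i\ne0$ for some $j\ge i+2$. Otherwise the matrix $(y_{3a}x_{3b+1})_{1\le a,b\le2^D+1}$ is triangular with nonzero diagonal. This is impossible, since $\dim\wedge^rV\le2^D$.

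For such $i$ and $j$, put $E=B_i\cdots B_j$. Then $\wedge^rE^2\ne0$, and comparing ranks gives
$$V=\operatorname{im}E\oplus\ker E,\qquad \operatorname{im}E=\operatorname{im}B_i,\qquad \ker E=\ker B_j.\tag{3}$$

Let $C$ be the context formed by these groups. Select one window in the group $B_{i+1}$, and keep the chosen vectors on all other ports of $C$. We count those ports as part of $Y$. Let $p_0,q_0$ be the chosen vectors, so that $C(p_0,q_0)=E$.

Now vary the vectors on the selected window. The condition $C(p,q_0)=0$ has codimension at most $D^2$. By (2), there are therefore $p_1,q_1$ with
$$C(p_1,q_0)=0,\qquad X=C(p_1,q_1)\ne0.$$
The map $X$ has the form $B_iX'B_j$. By (3), it vanishes on $\ker E$ and takes values in $\operatorname{im}E$, on which $E$ is invertible. Hence $E^aXE^b\ne0$ for all $a,b\ge0$. ∎

### 3.5 The theorem

**Theorem 1** (Rank Theorem) *Every library has exactly one of the following types.*

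- *Type 1: $\rho$ is bounded.*
- *Type 2: $\rho(n)=\Omega(n)$ and $\rho(n)=n^{O(1)}$. There is a weak link.*
- *Type 3: $\rho(n)=2^{\Omega(n)}$. There is a strong link.*

*The type of a finite library is computable.*

*Proof.* If some trace has rank above $2D^4$, Lemmas 1 and 2 give type 3. Otherwise $\rho$ is polynomially bounded by Lemma 3. If it ever exceeds $\phi(K-1)$, Lemmas 1, 4 and 5 give type 2. If it does not, the library has type 1.

Now let $\Gamma$ be finite. The span generated by finitely many multilinear maps on finite-dimensional spaces can be computed by applying the maps to basis vectors until no dimension grows. This computes the spans of formula values and of context functionals, and hence $V$. It remains to test, for a given $m$, whether some output or some trace has a nonzero $m\times m$ minor.

To specify a minor, label each port with its side and with its values in the $m$ assignments $y_a$ or $z_a$ of that side. There are finitely many labels. The minor is a linear function of
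$$\Bigl(\bigotimes_{a=1}^m t(y_a,z_{\tau(a)})\Bigr)_{\tau\in S_m}.$$
Gates act multilinearly on these tuples. We can therefore compute their span over all labeled formulas of each sort, and test whether the minor vanishes on it. For traces, do the same with matrices in place of vectors along the path to the hole. ∎

Libraries of the first two types also share a normal form.

**Theorem 2** *A library has type 1 or 2 if and only if every output coordinate of a complete formula with $n$ nodes is a sum of $n^{O(1)}$ products of complex-valued functions of single ports.*

*Proof.* Such a sum has polynomial rank. For the converse, it suffices to write every trace as a sum of $D^2$ such products. The proof of Lemma 3 then applies with these products as the simple functions.

Let $\mathcal M$ be the semigroup consisting of zero and the values of contexts with a complex vector on each port. Its span contains the identity. Let $L$ be a composition factor of $V\otimes\mathbb C$ under $\mathcal M$. Choose $E\in\mathcal M$ of least nonzero rank on $L$. For each $A\in\mathcal M$, the map $EA$ on $EL$ is zero or invertible.

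Fix a context $C$. Varying the vector on one port gives a linear space of maps $EC$ on $EL$, each zero or invertible. Over $\mathbb C$, such a space has dimension at most one. Any two choices of vectors that give nonzero maps can be joined to a generic choice by changing one port at a time through nonzero maps. So all these maps are proportional:
$$EC(x)|_{EL}=c(x)\,G,\qquad G\text{ invertible}.$$

Suppose $c$ has rank at least two for some partition. Stacking $m$ copies of $EC$ gives a matrix coefficient of rank at least $2^m$. This coefficient is a combination of the $D^2$ coefficients given by the pairs $\alpha,\beta$, which contradicts polynomial growth of $\rho$. Thus $c$ is a product of functions of single ports.

Since $L$ is irreducible, the vectors $AE\xi$ span $L$ and the functionals $\eta EA'$ span $L^*$, where $A,A'\in\mathcal M$. By the preceding argument applied to $A'CA$, each function $\eta EA'C(x)AE\xi$ is a product of functions of single ports. The trace on $L$ is a combination of $(\dim L)^2$ of them. Summing over the composition factors completes the proof. ∎

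## 4 Evaluating IDs

### 4.1 An algorithm

By Proposition 1, it suffices to compute probabilities of evidence. Give each explicit node one port per parent.

For a node $v$, a set $U$ of its ports and an assignment $a\in\Omega_U$, let $\mathrm{row}_v(a)$ be the CPT of $v$ with $U$ fixed to $a$. It is a function of $v$ and the remaining ports. Let $R(v,U)$ be the span of these rows. Its dimension is at most
$$r=\max\{w^w,\ w\rho(N)\}.$$

Rows may be exponentially long, but their inner products are easy to compute. For a formula, propagate $\sum_b t_\nu(a,b)\otimes t_\nu(a',b)$ from the leaves to the root, and sum the diagonal entries. For an explicit table, sum directly. Gram matrices then let us extract a basis from any list of rows and express the other rows in it. A basis row is stored as its assignment.

For disjoint $U$ and $U'$, the rule
$$(\mathrm{row}_v(a),\mathrm{row}_v(a'))\longmapsto\mathrm{row}_v(a,a')\tag{4}$$
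defines a bilinear map $R(v,U)\times R(v,U')\to R(v,U\cup U')$. Indeed, the result is a restriction of either argument, so it respects all linear relations in that argument. Pairs of basis assignments therefore span the target space.

Compute a nice tree decomposition of width at most $w$, with empty root and leaf bags, in which each arc is introduced exactly once (Bodlaender 1996, Cygan *et al* 2015). At a bag, let $U_v$ be the set of ports of $v$ whose arcs have been introduced at or below it. For each assignment to the bag, maintain the message
$$\sum_{\text{forgotten variables}}\ \prod_{u\text{ forgotten}}P(u\mid\pi_u)\ \bigotimes_{v\text{ in the bag}}\mathrm{row}_v(x_{U_v}).\tag{5}$$
Here each port takes the value of the parent wired to it, and all assignments respect the evidence.

> Procedure rankVE: start with message 1 at each leaf and proceed upward.
>
> 1. To introduce a node, tensor the message with the row of its empty assignment.
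> 2. To introduce an arc $u\to v$, fix the corresponding ports of $v$ to the value of $u$.
> 3. At a join, combine the two messages by applying (4) to every node in the bag.
> 4. To forget $v$, evaluate its row at the value of $v$, and sum over that value. All ports of $v$ are fixed at this point.
> 5. After each step, select bases and rewrite the message in them. Return the message at the root.

Each step preserves (5), so the procedure returns the probability of the evidence. A message has at most $(wr)^{w+1}$ coordinates.

The numbers also remain short. By Cramer's rule applied to the Gram matrix, the coordinates of all rows of $v$ in a given basis have a common denominator, and length polynomial in $r$ and $N$. By (5), message coordinates have length polynomial in $w$, $r$ and $N$. The total evaluation time is therefore
$$f(w)\,(1+\rho(N))^{O(w)}N^{O(1)}\tag{6}$$
for a computable function $f$. The algorithm needs no knowledge of the library or its type.

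### 4.2 Hardness

A Markov chain can supply the vectors required by Lemma 1, and it can visit the blocks in any order.

Take $\ell$ complete formulas with specified output values, and partition their ports into blocks of bounded size. Empty blocks are allowed. A *scanner* with $s$ states visits the blocks in a fixed order, starting in a specified state. At each step, each transition specifies a rational vector to put on the current block. A run contributes the product of the $\ell$ resulting output coordinates. The *value* of the scanner is the sum over its runs.

**Lemma 6** *From a scanner, one can construct in polynomial time an ID without decisions whose expected utility is a known positive multiple of the scanner's value. The ID has $\ell$ structured nodes, treewidth at most $\ell+1$, and width $O(s+\ell)$.*

*Proof.* Use a chain with one node per step. The node records the scanner state, an assignment to the current block and a sign, or else it is in an absorbing dead state.

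Scale the weights at each step so that their absolute values sum to at most one from every state. Use these absolute values as transition probabilities, and send the remaining probability to the dead state. The sign records the product of the signs of the weights used.

Feed each port from a deterministic child of the appropriate chain node. A single value node returns the final sign if the chain is alive and all $\ell$ outputs have their specified values. It returns zero otherwise. Its expectation is the scanner's value times the product of the scale factors.

Deleting the structured nodes leaves a tree, and all frames have size $O(s)$. ∎

**Strong links.** Counting the independent sets of a graph is #P-hard (Provan and Ball 1983). For a graph with $m$ edges, take the formula of Lemma 1(1). Assign $Y_i$ to one endpoint of edge $i$ and $Z_i$ to the other.

The scanner visits the vertices in turn. At each vertex it chooses a bit $x$ and visits that vertex's blocks. It puts $p_x$ on a $Y$-block. On a $Z$-block, it puts $q_0+q_1$ if $x=0$ and $q_0$ if $x=1$. Finally it supplies the fixed vectors.

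An edge contributes zero if both of its bits are 1, and contributes one otherwise. The value is therefore $\gamma$ times the number of independent sets. Here $\ell=1$ and $s=2$.

**Weak links.** Counting $\kappa$-cliques is #W[1]-hard with parameter $\kappa$ (Flum and Grohe 2004). For each pair $1\le i<j\le\kappa$, take a formula from Lemma 1(2), with one index for every ordered pair $(a,b)$ of adjacent vertices.

The scanner has $\kappa$ phases. Phase $i$ has one segment for each vertex $a$. This segment contains

- the $Y$-blocks with index $(a,\cdot)$ in the formulas $(i,j)$ with $j>i$;
- the $Z$-blocks with index $(\cdot,a)$ in the formulas $(j,i)$ with $j<i$.

In each phase the scanner selects exactly one segment. Within it, the scanner marks exactly one block from each of the $\kappa-1$ formulas. This takes $O(2^\kappa)$ states. A marked block with index $e$ receives $p_1/\gamma_e$ or $q_1$, according to its side. An unmarked block receives $p_0$ or $q_0$. The fixed vectors are supplied last.

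Suppose the selected vertices are $a_1,\dots,a_\kappa$. Formula $(i,j)$ contributes one if its two marks have the same index, which must then be $(a_i,a_j)$. Otherwise it contributes zero. The value is therefore $\kappa!$ times the number of cliques. The resulting ID has width $O(2^\kappa)$.

**Choosing an action.** In either construction, add a parentless binary decision that chooses between the given utility and a constant threshold. This does not increase the treewidth. The original expected utility lies in $[-1,1]$ and has a known denominator of polynomial length. Binary search on the threshold recovers it exactly from optimal actions.

### 4.3 The trichotomy

Theorem 1, the bound (6) and these reductions prove the main result.

**Theorem 3** (Trichotomy Theorem) *Let $\Gamma$ be a library as in Section 2.2. Consider exact evaluation of regular, no-forgetting IDs over $\Gamma$ of width at most $w$.*

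1. *If $\Gamma$ has type 1, evaluation takes time $f(w)N^{O(1)}$.*
2. *If $\Gamma$ has type 2, evaluation takes time $f(w)N^{O(w)}$ and is #W[1]-hard with parameter $w$.*
3. *If $\Gamma$ has type 3, evaluation is #P-hard for some fixed $w$, even with treewidth two and one structured node.*

*The computable function $f$ and the constants may depend on $\Gamma$. The hardness results use finitely many gates and hold under Turing reductions. They hold both for computing an expected utility without decisions and for choosing a single binary action. The same classification holds for probabilities of evidence in BNs.*

The last assertion follows because the expected utility in Lemma 6 is a signed sum of $O(s)$ probabilities of evidence.

## 5 Examples

**Causal independence.** Each cause produces a contribution through an arbitrary table, and the contributions are combined by a commutative, associative operation. The combined contribution of $Y$ summarizes that side of any partition. The rank is at most the frame size, so the library has type 1. This covers noisy-OR and noisy-MAX.

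**Mixtures.** Trees of random selectors and one-argument tables produce functions $f(y)+g(z)$, so they have type 1. Now allow mixtures of tables that each read two ports. The rank is still $O(n)$, but $\frac1m\sum_iy_iz_i$ has rank $m$. Pairwise interactions thus change the type to 2.

**Decision trees.** A gate tests a binary port and selects one of two subtrees, and the leaves are distributions (Boutilier *et al* 1996). The rank is at most the number of leaves. A list that tests $y_1,z_1,y_2,z_2,\dots$ can report which side contains the first 1. On unit vectors this gives a nonsingular triangular matrix, so the library has type 2. Thus tree CPTs are polynomial at every fixed width, but no algorithm makes the exponent independent of the width unless FPT = #W[1].

**Nested noisy-OR.** Take the OR gate and a gate that changes 1 to 0 with probability $1/2$, and allow both anywhere in a formula. One can then obtain
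$$P(0\mid y,z)=\prod_{i=1}^m\Bigl(1-\tfrac12(y_i\vee z_i)\Bigr).$$
This is a tensor power of a nonsingular $2\times2$ matrix, so the library has type 3. Moving the noise from the inputs to the interior of the tree takes noisy-OR from type 1 to type 3.

## 6 Comparisons with previous results

Zhang (1998) shows how to pass the work of ID evaluation to a BN algorithm, and Proposition 1 is a variant of that result. Theorem 3 classifies the complexity of the work passed on. Its lower bounds also apply to methods that evaluate IDs directly.

Earlier positive results treat particular kinds of structure. Zhang and Poole (1996) treat causal independence. Rosenkrantz *et al* (2014) handle bounded unmoralized treewidth when each CPT is symmetric within a bounded number of groups of parents. De Colnet *et al* (2024) obtain fixed-parameter model counting for Boolean constraints that have constant-width decision diagrams in every variable order. Díez and Galán (2003) and Savicky and Vomlel (2007) write CPTs as sums of products. Theorem 2 shows that, with complex coefficients, a polynomial-size sum of this kind exists for every library outside the #P-hard case.

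Cozman and Mauá (2016) study inference for selected logical description languages. Counting dichotomies such as those of Chen *et al* (2015) and Cai and Chen (2017) fix the available tables and permit arbitrary graphs. Our setting permits arbitrary small tables on a graph of bounded treewidth, and the difficulty comes from tables with unboundedly many parents.

The closest precedent for Theorem 1 is the classification of the deterministic communication complexity of regular languages as constant, logarithmic or linear (Tesson and Thérien 2005). That result concerns words and finite monoids. Here the descriptions are trees, the matrix semigroups can be infinite, and weights can cancel.

Several of our tools have established sources. Formulas are instances of weighted tree automata, and the span computation in Theorem 1 is the standard equivalence test for them (Seidl 1990). The exterior-power argument in Lemma 5 adapts pumping arguments for matrix products (Reutenauer 1980, Okniński 1998). Elements of least rank, used in Theorem 2, are also a standard device for matrix semigroups. Compressing dynamic programming tables by linear dependence is the rank-based approach of Bodlaender *et al* (2015).

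## 7 Conclusions

For CPTs described by trees over a library with bounded frames and fan-in, rank growth determines the complexity of exact evaluation at small width. There are three cases, and they can be told apart effectively for finite libraries. Unless FP = #P, one algorithm is polynomial at every fixed width whenever any algorithm is. Unless FPT = #W[1], the same algorithm is fixed-parameter tractable whenever any algorithm is.

The classification does not cover approximate evaluation, unbounded sets of relevant parents, or descriptions that share internal gates. Our procedure for deciding the type is also far from efficient.
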